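# Critical Windows of the Phase Transitions in Categorical Variable Screenings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal screenings of categorical variables produce many chi-square statistics, few of which are non-central. Gao (2019) found four first-order boundaries for locating the non-central ones, assuming independence, fixed degrees of freedom, and a thresholding procedure. We determine what happens on these boundaries. For each of the four risks, and for the probability of wrong recovery, we find the limit of the minimax risk over all procedures throughout the critical window. The degrees of freedom may grow at any rate. We also give necessary and sufficient conditions for recovery when the signal sizes are arbitrary.

The degrees of freedom $\nu$ shift the critical signal size at order $\log\log p$ when fixed, and change the first-order boundaries unless $\nu=o(\log p)$. Finally, we show that all four first-order transitions persist under a weak condition on the dependence among the statistics, as Gao conjectured.

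## 1 Introduction

A genome-wide association study tabulates genotype against phenotype at each of $p$ markers. The Pearson statistic of a $J\times K$ table is approximately chi-square with $\nu=(J-1)(K-1)$ degrees of freedom, and it is non-central when the marker is associated with the trait. Gao [13] idealized such a screening by independent observations

$$x(i)\sim\chi^2_\nu(\lambda(i)),\qquad i=1,\dots,p,\tag{1.1}$$

and studied the recovery of the support $S=\{i:\lambda(i)\neq0\}$.

Suppose that $\nu$ is fixed, $|S|=\lfloor p^{1-\beta}\rfloor$, and the signals have size $2r\log p$. Theorems 3.1–3.4 of [13] show that standard procedures succeed when $r$ is above, and all thresholding procedures fail when $r$ is below, the boundaries

$$\big(1+\sqrt{1-\beta}\big)^2,\qquad 1,\qquad \beta,\qquad\big(\sqrt\beta+\sqrt{1-\beta}\big)^2.\tag{1.2}$$

These belong to the exact, exact-approximate, approximate, and approximate-exact problems, respectively. The theorems do not cover signals on a boundary, or signals whose sizes straddle it. The optimality of thresholding and the effect of dependence are posed in [13] as open problems.

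### 1.1 Relationship with the additive error model

Most later refinements concern location models. Abraham, Castillo and Roquain [1] sharpened the result of Arias-Castro and Chen [2] by finding the limiting minimax risk of the *approximate* problem, for a general class of noise distributions and unequal signals. Butucea et al. [9] characterized when the Hamming risk vanishes in the Gaussian model. Gao and Stoev [14, 15] obtained the first-order boundary of the exact problem under dependence, and the optimality of thresholding for that problem under independence.

Closest to (1.1) is the work of Butucea, Mammen, Ndaoud and Tsybakov [8]. Building on [14], they showed that selecting the $|S|$ largest observations is minimax for the probability of wrong recovery. For growing $\nu$, they found the critical signal sizes for exact and almost full recovery up to constant factors.

### 1.2 Contributions

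Our main results, Theorems 3.1 and 3.4, give the limiting minimax risks in the two problems where no signal may be missed. To our knowledge these limits are new even for $\nu=1$. They differ in kind from the Gaussian limit in [1]. For fixed $\nu$ the window has width of order one in $\lambda$, both types of error contribute to the optimal risk, and knowing $|S|$ exactly lowers the probability of wrong recovery.

Section 3 also treats the other two problems, and gives in all four a necessary and sufficient condition for recovery under arbitrary signal sizes. These results hold over all procedures and for every growth rate of $\nu$. Section 4 makes the role of $\nu$ explicit, with sharp constants. Section 5 proves the conjecture on dependence. Section 6 has further comments, Appendix A collects the tools we use, and Appendix B contains the proofs.

## 2 Risks, procedures, and the asymptotic regime

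### 2.1 Statistical risks

A *procedure* is any, possibly randomized, estimate $\widehat S$ of $S$ computed from $x$. Put

$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus S|}{|\widehat S|\vee1},\quad \mathrm{FNR}=\mathbb E\frac{|S\setminus\widehat S|}{|S|\vee1},\quad \mathrm{FWER}=\mathbb P[\widehat S\not\subseteq S],\quad \mathrm{FWNR}=\mathbb P[S\not\subseteq\widehat S].$$

We use the five criteria of [13]. They are the probability of wrong recovery, $\mathrm{risk}^{\rm W}=\mathbb P[\widehat S\ne S]$, and

$$\begin{aligned}\mathrm{risk}^{\rm E}&=\mathrm{FWER}+\mathrm{FWNR},&\qquad \mathrm{risk}^{\rm EA}&=\mathrm{FWER}+\mathrm{FNR},\\ \mathrm{risk}^{\rm A}&=\mathrm{FDR}+\mathrm{FNR},&\mathrm{risk}^{\rm AE}&=\mathrm{FDR}+\mathrm{FWNR}.\end{aligned}$$

Note that $\mathrm{risk}^{\rm W}\le\mathrm{risk}^{\rm E}\le2\,\mathrm{risk}^{\rm W}$. For a set $\Theta$ of parameters, let

$$R^{\rm P}(\Theta)=\inf_{\widehat S}\sup_{\lambda\in\Theta}\mathrm{risk}^{\rm P},$$

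with the infimum over all procedures. The empty selection shows that $R^{\rm P}\le1$.

Fix $\beta\in(0,1)$ and put $s=\lfloor p^{1-\beta}\rfloor$. For $\Delta=\Delta_p>0$, we consider three parameter sets.

- $\Theta_=$ consists of all $\lambda$ with $|S|=s$ and $\lambda(i)\ge\Delta$ on $S$.
- $\Theta_\le$ is defined in the same way with $|S|\le s$.
- $[\lambda]$ consists of all permutations of one vector $\lambda$ with $|S|=s$. Thus $R^{\rm P}([\lambda])$ is the risk of an oracle that knows the signal sizes but not their locations.

### 2.2 Thresholding procedures

A *thresholding procedure* selects the $k$ largest observations, where $k$ may depend on the data and on auxiliary randomness. The next lemma adapts a classical exchange argument from ranking theory [3, 11].

**Lemma 2.1.** *In model (1.1), for every procedure there is a thresholding procedure with the following property. At every $\lambda$, each of its five risks is at most the corresponding risk of the original procedure averaged over the permutations of $\lambda$.*

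### 2.3 The asymptotic regime

Let $p\to\infty$ and $L=\log p$. The integer $\nu=\nu_p\ge1$ satisfies

$$\nu/(2L)\to\gamma\in[0,\infty],$$

which can always be arranged along subsequences. Signal sizes are measured in the unit $\omega=2L$ if $\gamma<\infty$, and $\omega=2\sqrt{\nu L}$ if $\gamma=\infty$. For $a>0$ and $r\ge0$, define

$$I(a,r)=\begin{cases}(\sqrt a-\sqrt r)^2,&\gamma=0,\\ \gamma(\sigma-1-\log\sigma)+r(\sigma-1)^2,&0<\gamma<\infty,\\ (a-r)^2,&\gamma=\infty,\end{cases}$$

where $\sigma>0$ solves $\gamma\sigma+r\sigma^2=\gamma+a$. For $b>0$ and $d\ge0$, let $a_b$ solve $I(a_b,0)=b$, and let $r(b,d)\ge a_b$ solve $I(a_b,r(b,d))=d$. Each problem has a multiplicity $m=p^{b+o(1)}$ and a boundary $r^{\rm P}=r(b,d)$, as follows.

| P | W, E | EA | A | AE |
|---|---|---|---|---|
| $m$ | $p$ | $p$ | $p/s$ | $p/s$ |
| $b$ | $1$ | $1$ | $\beta$ | $\beta$ |
| $d$ | $1-\beta$ | $0$ | $0$ | $1-\beta$ |

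The shapes of the windows depend on the exponents

$$\kappa_b=-\frac{\partial_aI\big(a_b,r(b,1-\beta)\big)}{\partial_aI(a_b,0)}>0.$$

If $\gamma\in\{0,\infty\}$, and in particular if $\nu$ is fixed, then $\kappa_b=\sqrt{(1-\beta)/b}$.

Let $F_\lambda$ and $f_\lambda$ be the distribution function and density of $\chi^2_\nu(\lambda)$, and let $U(i)=1-F_0(x(i))$ be the p-values. The type II error of the level-$y$ test is

$$G_\lambda(y)=F_\lambda\big(F_0^{-1}(1-y)\big).$$

The expected number of signals missed at the cutoff $1/m$ is

$$D_m(\lambda)=\sum_{i\in S}G_{\lambda(i)}(1/m).$$

## 3 Critical windows in the chi-square models

### 3.1 The exact support recovery problem

The limit of $R^{\rm E}$ is the value of a labelling problem. For $M>1$, let $\Pi_0$ and $\Pi_1$ be independent Poisson processes on $K_M=[1/M,M]$, with intensities $1$ and $c\kappa v^{-1-\kappa}$. One observes $\Pi_0\cup\Pi_1$, selects a subset $A$, and loses

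$$\mathbf 1\{A\not\subseteq\Pi_1\}+\mathbf 1\{\Pi_1\not\subseteq A\}.$$

Let $\rho^M_\le(c,\kappa)$ be the least expected loss. Let $\rho^M_=(c,\kappa)$ be the least expected loss when $|\Pi_1|$ is observed as well. In both cases the posterior probability that $\Pi_1=B$ is proportional to

$$\prod_{v\in B}c\kappa v^{-1-\kappa},\tag{3.1}$$

where $B$ ranges over all subsets of the observed points, or over those of the observed size. Both values are non-decreasing in $M$ (Appendix B.3). We denote their limits by $\rho_\le(c,\kappa)$ and $\rho_=(c,\kappa)$.

**Theorem 3.1.** *Consider model (1.1), and let $\kappa=\kappa_1$.*

*(i) Suppose that $sG_\Delta(1/p)\to c\in(0,\infty)$. Then*

$$R^{\rm W}(\Theta_=)\to1-\int_0^\infty e^{-v-cv^{-\kappa}}\,dv,\qquad R^{\rm W}(\Theta_\le)\to1-\max_{v>0}e^{-v-cv^{-\kappa}},\tag{3.2}$$

$$R^{\rm E}(\Theta_=)\to\rho_=(c,\kappa),\qquad R^{\rm E}(\Theta_\le)\to\rho_\le(c,\kappa).\tag{3.3}$$

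*All four limits lie in $(0,1)$. The first is attained by selecting the $s$ largest observations. The second is attained by $\{i:U(i)\le v_*/p\}$, where $v_*=(c\kappa)^{1/(1+\kappa)}$. The four risks tend to $0$ if $c=0$, and to $1$ if $c=\infty$.*

*(ii) For any sequence $\lambda$ with $|S|=s$, and ${\rm P}\in\{{\rm W},{\rm E}\}$,*

$$R^{\rm P}([\lambda])\to0\iff D_p(\lambda)\to0.$$

*In that case Bonferroni's procedure at any fixed level $\alpha$ has risk at most $\alpha+o(1)$. If $D_p(\lambda)\to\infty$, then $R^{\rm P}([\lambda])\to1$.*

Theorem 3.1 is proved in Appendix B.3.

*Remark 3.1.* The maximum in (3.2) is attained at $v_*$, and it is smaller than the integral over $(v_*,\infty)$ alone. Knowing the number of signals therefore strictly helps everywhere in the window.

*Remark 3.2.* When all $s$ signals equal $\Delta$, the cutoff $v/p$ has limiting $\mathrm{risk}^{\rm E}$ equal to $2-e^{-v}-e^{-cv^{-\kappa}}$, by Lemma B.2. So Bonferroni's procedure with a vanishing level, as used in [13], fails throughout the window. Once $c\ge\sup_v\{-v^\kappa\log(1-e^{-v})\}$, the same expression is at least one for every $v$. Data-dependent thresholds still achieve $\rho_\le<1$.

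### 3.2 The exact-approximate support recovery problem

**Theorem 3.2.** *For any sequence $\lambda$ with $|S|=s$,*

$$R^{\rm EA}([\lambda])=D_p(\lambda)/s+o(1).$$

*Bonferroni's procedure at any fixed level $\alpha$ has risk at most $\alpha+D_p(\lambda)/s+o(1)$. In particular, $R^{\rm EA}(\Theta_=)=G_\Delta(1/p)+o(1)$.*

### 3.3 The approximate support recovery problem

The next statement is the chi-square counterpart of the main result of [1]. We include it to cover growing $\nu$.

**Theorem 3.3.** *For any sequence $\lambda$ with $|S|=s$,*

$$R^{\rm A}([\lambda])=D_{p/s}(\lambda)/s+o(1).$$

*The Benjamini–Hochberg (BH) procedure at any fixed level $\alpha$ has risk at most $\alpha+D_{p/s}(\lambda)/s+o(1)$. In particular, $R^{\rm A}(\Theta_=)=G_\Delta(s/p)+o(1)$.*

Theorems 3.2 and 3.3 are proved in Appendix B.4.

### 3.4 The approximate-exact support recovery problem

**Theorem 3.4.** *Consider model (1.1), and let $\kappa=\kappa_\beta$.*

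*(i) Suppose that $sG_\Delta(s/p)\to c\in(0,\infty)$. Then*

$$R^{\rm AE}(\Theta_=)\to\psi(c):=\inf_{v>0}\Big\{\frac v{1+v}+1-e^{-cv^{-\kappa}}\Big\}.\tag{3.4}$$

*The worst-case risk of the BH procedure at level $v/(1+v)$ is asymptotically at most the expression in braces. The minimax risk tends to $0$ if $c=0$, and to $1$ if $c=\infty$.*

*(ii) For any sequence $\lambda$ with $|S|=s$,*

$$R^{\rm AE}([\lambda])\to0\iff D_{p/s}(\lambda)\to0.$$

*In that case the BH procedure at any fixed level $\alpha$ has risk at most $\alpha+o(1)$. If $D_{p/s}(\lambda)\to\infty$, then $R^{\rm AE}([\lambda])\to1$.*

Theorem 3.4 is proved in Appendix B.5.

*Remark 3.3.* We have $\psi(c)<1$ exactly when $c<\sup_vv^\kappa\log(1+1/v)$. The infimum in (3.4) is then attained, so BH at a suitable fixed level is asymptotically minimax. The supremum is finite if and only if $\kappa\le1$, which for fixed $\nu$ means $\beta\ge1/2$. At those sparsity levels the risk reaches one at a finite point of the window.

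## 4 The effect of the degrees of freedom

We first give the boundaries to first order. Put

$$\underline r=\liminf_p\min_{i\in S}\lambda(i)/\omega,\qquad \overline r=\limsup_p\max_{i\in S}\lambda(i)/\omega.$$

**Corollary 4.1.** *For each of the five risks, $R^{\rm P}([\lambda])\to0$ if $\underline r>r^{\rm P}$, and $R^{\rm P}([\lambda])\to1$ if $\overline r<r^{\rm P}$. The boundary $r^{\rm P}$ equals $(\sqrt b+\sqrt d)^2$ if $\gamma=0$, is strictly larger if $0<\gamma<\infty$, and equals $\sqrt b+\sqrt d$ if $\gamma=\infty$.*

When $\gamma=\infty$ we have $\omega/L\to\infty$. The boundaries (1.2) are therefore valid if and only if $\nu=o(\log p)$. For fixed $\nu$ we can locate the windows to within $o(1)$.

**Corollary 4.2.** *Fix $\nu$ and $c\in(0,\infty)$. Let $m=p$ and $\kappa=\sqrt{1-\beta}$ in Theorem 3.1, and let $m=p/s$ and $\kappa=\sqrt{(1-\beta)/\beta}$ in Theorem 3.4. Part (i) of these theorems applies when*

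$$\begin{aligned}\Delta={}&\big(\sqrt{2\log m}+\sqrt{2\log s}\big)^2+(1+\kappa)\big[(\nu-2)\log\log m-2\log\Gamma(\nu/2)\big]\\&-(1+1/\kappa)\big[\log(4\pi\log s)+(\nu-1)\log(1+\kappa)+2\log c\big]+o(1).\end{aligned}\tag{4.1}$$

*In particular, on the boundary $\Delta=2r^{\rm P}\log p$ of either problem, the minimax risk tends to $0$ if $\nu<2+1/\kappa$, and to $1$ if $\nu>2+1/\kappa$.*

Both corollaries are proved in Appendix B.6.

*Remark 4.1.* In the exact problem, $2+1/\kappa>3$. Recovery on the boundary is thus possible at every $\beta$ when $\nu\le3$. When $\nu\ge4$, it is impossible for $\beta<1-(\nu-2)^{-2}$. This agrees with the simulations in [13], where the first-order boundary was accurate for $\nu\le3$ and too low for larger $\nu$.

## 5 Phase transitions under dependence

Statistics at nearby markers are correlated. To allow for this, let

$$x(i)=\|Z(i)+\mu(i)\|^2,\qquad\lambda(i)=\|\mu(i)\|^2,\tag{5.1}$$

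where $Z(1),\dots,Z(p)$ are jointly Gaussian and each is standard normal in $\mathbb R^\nu$. For the converse we assume that

$$\max_i\#\big\{j:\|\mathrm{Cov}(Z(i),Z(j))\|_{\rm op}>\delta\big\}\le p^{o(1)}\quad\text{for every }\delta>0.\tag{5.2}$$

The condition is modelled on the uniformly decreasing dependence of [14], where the corresponding counts are bounded. It holds for every stationary sequence whose correlations tend to zero, however slowly.

**Theorem 5.1.** *Consider model (5.1) and any of the five risks.*

*(i) Let $\alpha=p^{-o(1)}$ with $\alpha\log p\to0$. If $\underline r>r^{\rm P}$, then the risk tends to $0$ for Bonferroni's procedure (${\rm P}={\rm W},{\rm E},{\rm EA}$) or the BH procedure (${\rm P}={\rm A},{\rm AE}$) at level $\alpha$.*

*(ii) If (5.2) holds and $\overline r<r^{\rm P}$, then every sequence of thresholding procedures has $\liminf\mathrm{risk}^{\rm P}\ge1$.*

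Theorem 5.1 is proved in Appendix B.7.

*Remark 5.1.* The bound $p^{o(1)}$ in (5.2) cannot be relaxed to $p^\varepsilon$. If the noise is constant on blocks of size $\lfloor p^\varepsilon\rfloor$, the nulls take only $p^{1-\varepsilon+o(1)}$ distinct values. The proof of (i) then gives success above $r(1-\varepsilon,d)<r(1,d)$ in the problems W, E and EA.

## 6 Discussions

Some ingredients have close precedents. The lower bounds for thresholding procedures use the dichotomy (B.3) below, as do [2] and [13]. Concentration of maxima for dependent chi-square arrays was studied in [17]. Our Lemma B.3 also covers intermediate order statistics, non-central lower tails and growing $\nu$. It boosts a second-moment bound by concentration, a device due to Frieze [12]. Sharp selection thresholds related to the regime $\gamma=\infty$ are known for sparse additive models [16], and chi-square tail exponents with $\nu$ of order $\log p$ are used for classification in [18].

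Three limitations remain. The limits (3.3) are values of an explicit Poisson problem, and we have no closed form for them. Most of the optimal rules inside the windows of Theorems 3.1 and 3.4 are tuned using $c$ or $\kappa$, and we do not study fully data-driven tuning. Finally, Theorem 5.1 is a first-order result, and its converse concerns thresholding procedures only. Procedures that exploit the covariance may do better.

## Appendix A. A review of procedures and tools

Bonferroni's procedure at level $\alpha\in(0,1)$ selects $\{i:U(i)\le\alpha/p\}$. The BH procedure selects the $k$ smallest p-values, where $k$ is the largest index whose ordered p-value is at most $\alpha k/p$. Hence, for $y>0$,

$$y\le\frac\alpha p\,\#\{i:U(i)\le y\}\ \Longrightarrow\ \text{BH selects every }i\text{ with }U(i)\le y.\tag{A.1}$$

Its FDR is at most $\alpha$ under independence [5], and at most $\alpha(1+\log p)$ under any dependence [6].

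We use the following standard results.

**(T1) Gärtner–Ellis** [10, Theorem 2.3.6]. Suppose that $L^{-1}\log\mathbb Ee^{\theta LX}\to\Lambda(\theta)$, where $\Lambda$ is finite near $0$, lower semicontinuous and essentially smooth. Then $X$ obeys the large deviation principle at speed $L$, with rate the Legendre transform of $\Lambda$.

**(T2) Convergence of derivatives** [19, Theorem 25.7]. If differentiable convex functions on an open interval converge pointwise to a differentiable function, their derivatives converge locally uniformly.

**(T3) Poisson approximation** [4]. Let independent points fall in a set with probabilities $\pi_i$. The process of those that do is within $\sum\pi_i^2$, in total variation, of the Poisson process with the same mean measure. The distance between two Poisson processes is at most the $L^1$ distance between their intensities.

**(T4) Gaussian inequalities** [7]. Let $X$ be a standard normal vector.

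- Its law is a log-concave measure, so $u\mapsto\log\mathbb P[\|X+\mu\|\le u]$ is concave.
- A 1-Lipschitz function of $X$ deviates from its median by at least $u$ with probability at most $2e^{-u^2/2}$.
- If $Y$ is standard normal and jointly Gaussian with $X$, and $\|\mathrm{Cov}(X,Y)\|_{\rm op}\le\delta$, then $\mathbb P[X\in A,Y\in B]\le(\mathbb P[X\in A]\,\mathbb P[Y\in B])^{1/(1+\delta)}$. This is Nelson's hypercontractive inequality, tensorized over the singular directions of the cross-covariance.

## Appendix B. Proofs

The ratio $f_\lambda/f_0$ is a power series with non-negative coefficients, so it is non-decreasing. We also use the fact that $G_\lambda(y)$ decreases continuously from $1-y$ to $0$ as $\lambda$ grows.

### B.1 Proof of Lemma 2.1

Put the uniform prior on the permutations of $\lambda$. For fixed $|A|$ and $|S|$, each of the five losses of a selection $A$ is a non-increasing function of $|A\cap S|$.

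Suppose that $x(i)>x(j)$, $i\notin A$ and $j\in A$. Replacing $j$ by $i$ changes the loss only if exactly one of $i,j$ is a signal. Pair each parameter having $\lambda(i)=0<\lambda(j)$ with its transposition. The replacement raises the loss at the first parameter by the same amount as it lowers the loss at the second. The second has at least as much posterior weight, by the monotone likelihood ratio. So the posterior loss does not increase.

Hence replacing $\widehat S$ by the indices of the $|\widehat S|$ largest observations does not increase the average risk. Now apply this new rule to randomly permuted data and undo the permutation. The result is a thresholding procedure whose risk at $\lambda$ equals the average risk of the new rule. ∎

### B.2 Auxiliary facts about chi-square distributions

If $\gamma=\infty$, let $\Lambda_r(\theta)=\theta^2/4+r\theta$. If $\gamma<\infty$, let

$$\Lambda_r(\theta)=-\gamma\{\theta+\log(1-\theta)\}+\frac{r\theta}{1-\theta}\quad(\theta<1),\qquad\Lambda_r(\theta)=\infty\quad(\theta\ge1).$$

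Direct maximization gives $I(a,r)=\sup_\theta\{\theta a-\Lambda_r(\theta)\}$. For $0<\gamma<\infty$ the maximizer is $\theta=1-1/\sigma$, so $\partial_aI=1-1/\sigma$ and $\partial_rI=1-\sigma$.

In every regime, $\partial_aI$ has the sign of $a-r$. The function $I(\cdot,0)$ increases strictly from $0$ to $\infty$, and so does $I(a,\cdot)$ on $[a,\infty)$. The quantities in Section 2.3 are therefore well defined. Put

$$J(a,r)=I(a,r)\,\mathbf 1\{a<r\}.$$

This function is continuous, and it is differentiable in $a$.

**Lemma B.1.** *Let the scalars $\lambda=\lambda_p$ satisfy $\lambda/\omega\to r\in[0,\infty)$.*

*(i) For $a>0$,*

$$1-F_0(\nu+a\omega)=p^{-I(a,0)+o(1)},\qquad F_\lambda(\nu+a\omega)=p^{-J(a,r)+o(1)}.$$

*Moreover, $F_\lambda(\nu+a\omega)\to1$ if $a>r$.*

*(ii) If $y=p^{-b+o(1)}$ with $b>0$, then $G_\lambda(y)=p^{-J(a_b,r)+o(1)}$ and*

$$-\frac{yG_\lambda'(y)}{G_\lambda(y)}\to-\frac{\partial_aJ(a_b,r)}{\partial_aI(a_b,0)}.\tag{B.1}$$

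*Proof.* (i) Let $X=(\chi^2_\nu(\lambda)-\nu)/\omega$. Its mean tends to $r$ and its variance $(2\nu+4\lambda)/\omega^2$ tends to $0$. This settles the claims on $F_\lambda$ for $a>r$.

The formula $\mathbb Ee^{u\chi^2_\nu(\lambda)}=(1-2u)^{-\nu/2}e^{\lambda u/(1-2u)}$ gives $L^{-1}\log\mathbb Ee^{\theta LX}\to\Lambda_r(\theta)$. Unless $\gamma=r=0$, (T1) applies and yields the remaining claims. It remains to treat the central upper tail when $\gamma=0$. There Chernoff's bound gives the upper estimate, and comparison with $\chi^2_1$ gives the lower one.

(ii) By (i), $F_0^{-1}(1-y)=\nu+a_p\omega$ with $a_p\to a_b$. The first claim follows by monotonicity. For the second, put

$$\varphi_1(a)=L^{-1}\log F_\lambda(\nu+a\omega),\qquad\varphi_0(a)=L^{-1}\log\{1-F_0(\nu+a\omega)\}.$$

By (T4), $\log F_\lambda(t)$ is an increasing concave function of $\sqrt t$, so $\varphi_1$ is concave. The ratio

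$$\frac{1-F_0(t)}{f_0(t)}=\int_0^\infty(1+u/t)^{\nu/2-1}e^{-u/2}\,du$$

is monotone in $t$, so $\varphi_0$ is convex or concave. By (i) and (T2), $\varphi_1'(a_p)\to-\partial_aJ(a_b,r)$ and $\varphi_0'(a_p)\to-\partial_aI(a_b,0)$. The left side of (B.1) equals $-\varphi_1'(a_p)/\varphi_0'(a_p)$. ∎

From now on, $m$ and $b$ are those of the problem under discussion, and $\kappa=\kappa_b$. We rescale the p-values and set

$$V(i)=mU(i),\qquad T(v)=\sum_{i\in S}\mathbb P[V(i)>v]=\sum_{i\in S}G_{\lambda(i)}(v/m).$$

Thus $T(1)=D_m(\lambda)$.

**Lemma B.2.** *Fix $M>1$, and take any sequence $\lambda$ with $|S|\le s$.*

*(i) We have $T(1/M)-T(M)=o(s)$, and $T(1/M)\le C_MT(M)+o(1)$ for a constant $C_M$.*

*(ii) Suppose that $sG_\Delta(1/m)\to c\in(0,\infty)$, $\lambda\in\Theta_\le$, and $T(1)\to c'\in[0,c]$. Then, on $K_M$,*

$$T(v)\to c'v^{-\kappa}\ \text{ pointwise},\qquad -T'(v)\to c'\kappa v^{-1-\kappa}\ \text{ in }L^1.$$

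*The second convergence is uniform if all signals equal $\Delta$.*

*Proof.* (i) For the first claim it suffices to show that $G_\ell(1/(Mm))-G_\ell(M/m)\to0$ whenever $\ell/\omega\to r\in[0,\infty]$. If $r>a_b$, both terms tend to $0$. If $r\le a_b$, the limit in (B.1) is $0$, so the ratio of the two terms tends to $1$.

For the second claim, choose $r_0$ with $J(a_b,r_0)>1$. Signals larger than $r_0\omega$ contribute $o(1)$ to $T(1/M)$. For the other signals, a subsequence argument shows that the left side of (B.1) is bounded by a constant $C$, uniformly over $my\in K_M$. Integrating gives the claim with $C_M=M^{2C}$.

(ii) Let $r_*=r(b,1-\beta)$. Lemma B.1 forces $\Delta/\omega\to r_*$. It also shows that, for each $\varepsilon>0$, signals larger than $(r_*+\varepsilon)\omega$ contribute $o(1)$ to $T(1/M)$. The same then holds for some $\varepsilon_p\to0$. Write $T=T_1+T_2$, where $T_2$ is the contribution of these larger signals. Since $T_2$ is monotone, $T_2'\to0$ in $L^1(K_M)$.

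For the remaining signals, the left side of (B.1) is $\kappa+o(1)$, uniformly in $i$ and in $my\in K_M$. Summing gives $-vT_1'(v)=(\kappa+o(1))T_1(v)$. Integrating gives $T_1(v)=T_1(1)v^{-\kappa}(1+o(1))$. Both relations are uniform on $K_M$, and the claims follow. ∎

We record two more facts. Let $N_0(v)$ be the number of nulls with $V(i)\le v$. This count is binomial, so

$$\mathbb P[N_0(v)=0]\to e^{-v}\ \text{ if }m=p,\qquad N_0(v)/s\xrightarrow{\mathbb P}v\ \text{ if }m=p/s.\tag{B.2}$$

The second limit is uniform on bounded intervals, by monotonicity. Also, for each $v$,

$$\text{a thresholding procedure selects all }i\text{ with }V(i)\le v,\ \text{ or no }i\text{ with }V(i)>v.\tag{B.3}$$

### B.3 Proof of Theorem 3.1

Here $m=p$. By the *window* we mean the indices with $V(i)\in K_M$.

**Step 1: the Poisson problem.** The values $\rho^M_=$ and $\rho^M_\le$ are non-decreasing in $M$ and in $c$. Indeed, one can simulate the additional labelled points of the larger problem, apply its optimal rule, and delete the simulated points from the output. The deletion does not increase the loss.

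Next we show that $\rho_=\le\rho_\le<1$. Choose $M_0$ with $1/M_0+cM_0^{-\kappa}\le1/2$, and let $M>M_0$. With a positive probability that does not depend on $M$, no point falls in $K_{M_0}$. On this event select the points below $1/M_0$, for a conditional expected loss of at most $1/2$. Otherwise select nothing, for a loss of at most $1$.

Now consider the loss $\mathbf 1\{A\ne\Pi_1\}$, for which the posterior mode of (3.1) is optimal.

- If $|\Pi_1|$ is observed, the mode consists of the $|\Pi_1|$ smallest points. It is correct when $\max\Pi_1<\min\Pi_0$. As $M\to\infty$, the probability of this event tends to $\int_0^\infty e^{-v}e^{-cv^{-\kappa}}dv$.
- Otherwise the mode consists of the points below $v_*$. The probability that it is correct tends to $e^{-v_*-cv_*^{-\kappa}}$.

So the optimal values for this loss converge to the two limits in (3.2).

**Step 2: convergence.** Let $\lambda\in\Theta_\le$ with $T(1)\to c'$. A null falls in the window with probability $O(1/p)$, and a signal does so with probability $O(1/s)$. By Lemma B.2(ii) and (T3), the labelled points in the window converge in total variation to $(\Pi_0,\Pi_1)$ with parameter $c'$.

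**Step 3: lower bounds.** Give all signals the size $\Delta$. For $\Theta_=$, draw $S$ uniformly among the sets of size $s$. For $\Theta_\le$, include each index independently with probability $(s-s^{2/3})/p$. Chebyshev's inequality shows that the second prior gives mass $1-o(1)$ to $\Theta_\le$. Under either prior, (T3) gives the convergence of Step 2 with $c'=c$.

Reveal the labels of all indices outside the window, and count only errors inside it. Neither change increases the Bayes risk. The posterior probability that the signals in the window form the set $B$ is proportional to $\prod_{i\in B}\{-C_pT'(V(i))\}$. Here $T(v)=sG_\Delta(v/p)$, $C_p$ is a constant, and $|B|$ is known under the first prior.

The posterior thus depends only on the points in the window and, under the first prior, on the number of signals among them. By convergence in total variation, the Bayes risk tends to the value of the corresponding Poisson problem on $K_M$. Letting $M\to\infty$ proves the lower bounds in (3.2) and (3.3).

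**Step 4: upper bounds for W.** The $s$ largest observations form $S$ exactly when $\max_{S}V<\min_{S^c}V$. Over $\Theta_=$, this event is least likely when all signals equal $\Delta$. In that case the two sides are independent, $\min_{S^c}V$ is asymptotically standard exponential, and $\mathbb P[\max_SV\le v]\to e^{-cv^{-\kappa}}$. This gives the first limit in (3.2).

Over $\Theta_\le$, the cutoff $v_*/p$ succeeds with probability at least

$$(1-v_*/p)^p\,\{1-G_\Delta(v_*/p)\}^s\to e^{-v_*-cv_*^{-\kappa}}.$$

**Step 5: upper bounds for E.** Select all indices with $V<1/M$ and none with $V>M$. Uniformly over $\Theta_\le$, these decisions are all correct except with probability $1/M+cM^{-\kappa}+o(1)$. Inside the window we use a rule from the Poisson problem. To bound its worst-case loss, it suffices to consider sequences $\lambda$ with $T(1)\to c'\in[0,c]$.

For $\Theta_=$, use the Bayes rule with $s-\#\{i:V(i)<1/M\}$ in place of $|\Pi_1|$. This count is right whenever the decisions outside the window are. Given the count, the posterior (3.1) does not involve $c$, so one rule is optimal for every $c'$. By Steps 1 and 2, its limiting loss with the true count is $\rho^M_=(c',\kappa)\le\rho_=(c,\kappa)$.

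For $\Theta_\le$, take $M'>M$, and let $N$ be the number of points in $[1/M',1/M)$. Use the Bayes rule for the parameter

$$\widehat c=\min\Big\{c,\ \frac N{(M')^\kappa-M^\kappa}\Big\}.$$

Apply Step 2 on $K_{M'}$. In the limit, $N$ is independent of the labelled points in $K_M$, and it is Poisson with mean $c'\{(M')^\kappa-M^\kappa\}+1/M-1/M'$. Hence $\sup_{c'\le c}\mathbb E|\widehat c-c'|\to0$ as $M'\to\infty$.

By (T3), the laws of $(\Pi_0,\Pi_1)$ on $K_M$ for two parameters $c',c''$ differ by at most $M^\kappa|c'-c''|$. The limiting loss in the window is therefore at most

$$\rho_\le(c,\kappa)+2M^\kappa\,\mathbb E|\widehat c-c'|.$$

Letting $M'\to\infty$ and then $M\to\infty$ completes the proof of (3.3). These limits are positive because $R^{\rm E}\ge R^{\rm W}$.

**Step 6: the cases $c=0$ and $c=\infty$.** Compare $\Delta$ with the solution $\Delta_0$ of $sG_{\Delta_0}(1/p)=c_0$, for fixed $c_0\in(0,\infty)$. The parameter sets are nested. The limits in (3.2) tend to $0$ as $c_0\to0$, and to $1$ as $c_0\to\infty$. Since $R^{\rm W}\le R^{\rm E}\le\min\{1,2R^{\rm W}\}$, part (i) follows.

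**Step 7: arbitrary signal sizes.** If $T(1)\to0$, then $T(\alpha)\to0$ by Lemma B.2(i). Bonferroni's procedure has risk at most $\alpha+T(\alpha)$, and $\alpha$ is arbitrary.

Conversely, a thresholding procedure errs if some null has $V\le M$ and some signal has $V>M$. By Lemma 2.1, independence and (B.2),

$$R^{\rm W}([\lambda])\ge(1-e^{-M})(1-e^{-T(M)})-o(1)\qquad\text{for every }M\ge1.$$

Taking $M=1$ shows that $T(1)\to0$ is necessary. If $T(1)\to\infty$, then $T(M)\to\infty$ for every $M$ by Lemma B.2(i), so the risk tends to $1$. ∎

### B.4 Proof of Theorems 3.2 and 3.3

Pass to a subsequence along which $T(1)/s\to\eta$. By Lemma B.2(i), $T(v)/s\to\eta$ for every $v>0$. By independence, the fraction of signals with $V>v$ tends to $\eta$ in probability.

For the lower bounds, use Lemma 2.1 and apply (B.3) at $v=M$. In the second case of (B.3), the fraction of missed signals is at least $\eta-o_{\mathbb P}(1)$. In the first case, all $N_0(M)$ nulls below $M$ are selected. By (B.2), this has the following consequences.

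- If $m=p$, there is a false discovery, except on an event of probability $e^{-M}+o(1)$.
- If $m=p/s$, the false discovery proportion is at least $N_0(M)/(N_0(M)+s)$, which tends to $M/(1+M)$.

The limiting risks are thus at least $\eta-e^{-M}$ and $\eta-1/(1+M)$, respectively. Let $M\to\infty$.

For the upper bounds, Bonferroni's procedure has $\mathrm{risk}^{\rm EA}\le\alpha+T(\alpha)/s\to\alpha+\eta$. The bound for BH is trivial if $\eta=1$. Otherwise fix $0<v<\alpha(1-\eta)$. With probability tending to one, the premise of (A.1) holds at $y=vs/p$. Hence $\mathrm{risk}^{\rm A}\le\alpha+T(v)/s+o(1)\to\alpha+\eta$.

These upper bounds hold along every sequence $\lambda$, and $D_m(\lambda)\le sG_\Delta(1/m)$ on $\Theta_=$, with equality when all signals equal $\Delta$. This gives the statements about $\Theta_=$. ∎

### B.5 Proof of Theorem 3.4

Here $m=p/s$.

**Upper bound.** Let $\alpha=v/(1+v)$ and $0<u<v$, so that $u<\alpha(1+u)$. Uniformly over $\Theta_=$ we have $T(u)=O(1)$. By (B.2), $\#\{i:V(i)\le u\}/s\to1+u$ in probability. By (A.1), BH then selects every index with $V\le u$, with probability tending to one. Its risk is therefore at most

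$$\alpha+1-\{1-G_\Delta(u/m)\}^s+o(1)\to\alpha+1-e^{-cu^{-\kappa}}.$$

Let $u\uparrow v$.

**Lower bound.** We must rule out that a data-dependent threshold can locate the weakest signal. Draw $S$ uniformly, with all signals equal to $\Delta$. By Lemma 2.1, we may assume that $\widehat S=\{i:V(i)\le\tau\}$ for a random $\tau$. Let $\tau'$ be the point of $K_M$ nearest to $\tau$. By (B.2), the false discovery proportion is at least

$$\frac{N_0(\tau)}{N_0(\tau)+s}\ge\frac{\tau'}{1+\tau'}-\frac1M-o_{\mathbb P}(1).\tag{B.4}$$

Let $\mathcal F$ be generated by the data, the auxiliary randomness, and the labels outside the window. The number $k$ of signals in the window is $\mathcal F$-measurable. By Lemma B.2(ii), it converges in law to a Poisson variable with mean $c(M^\kappa-M^{-\kappa})$, and $\mathbb Ek$ converges to that mean.

Given $\mathcal F$, the signals in the window are distributed as $k$ independent draws from the window, conditioned to be distinct. Each draw picks the index $i$ with probability proportional to $-T'(V(i))$. By Lemma B.2(ii), these weights are bounded away from $0$ and $\infty$. Since the number of points in the window diverges, the conditioning changes probabilities by $o_{\mathbb P}(1)$.

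By (B.2) and Lemma B.2(ii), the probability that one draw is at most $v$ converges in probability, uniformly on $K_M$, to

$$H(v)=1-\frac{v^{-\kappa}-M^{-\kappa}}{M^\kappa-M^{-\kappa}}.$$

Put $c_M=k/(M^\kappa-M^{-\kappa})$. As $\tau'$ is $\mathcal F$-measurable,

$$\mathbb P[S\subseteq\widehat S\mid\mathcal F]\le H(\tau')^k+o_{\mathbb P}(1)\le e^{-c_M(\tau')^{-\kappa}}+c_MM^{-\kappa}+o_{\mathbb P}(1).\tag{B.5}$$

Here $0^0=1$. We used $H^k\le e^{-k(1-H)}$ and the fact that $e^{-x}$ is 1-Lipschitz on $[0,\infty)$.

The remainders in (B.4) and (B.5) are bounded, so taking expectations gives

$$\mathrm{risk}^{\rm AE}\ge\mathbb E\,\psi(c_M)-1/M-cM^{-\kappa}-o(1).$$

If $p\to\infty$ and then $M\to\infty$, the variable $c_M$ tends to $c$ in probability. The function $\psi$ is bounded and concave, hence continuous at $c$. This proves (3.4).

Since $\psi(0+)=0$ and $\psi(\infty)=1$, the cases $c=0$ and $c=\infty$ follow as in Step 6 above.

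**Arbitrary signal sizes.** If $T(1)\to0$, then $T(\alpha)\to0$. So with probability tending to one, all $s$ signals have $V\le\alpha$. By (A.1) at $y=\alpha s/p$, BH then selects all of them.

Conversely, if some signal has $V>M$, then by (B.3) a thresholding procedure either misses it or selects at least $N_0(M)$ nulls. Therefore

$$R^{\rm AE}([\lambda])\ge\frac M{1+M}\,(1-e^{-T(M)})-o(1)\qquad\text{for every }M\ge1.$$

We conclude as in Step 7 above. ∎

### B.6 Proof of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* By Lemma B.1, $sG_{r\omega}(1/m)=p^{1-\beta-J(a_b,r)+o(1)}$. Also, $G_{r\omega}(1/m)$ tends to $0$ for $r>a_b$ and to $1$ for $r<a_b$. The limits now follow from Theorems 3.1–3.4 and the monotonicity of $G_\lambda$ in $\lambda$.

The values of $r^{\rm P}$ for $\gamma\in\{0,\infty\}$ are immediate. For $0<\gamma<\infty$, the function $\Lambda_r$ strictly exceeds its version for $\gamma=0$ at every nonzero $\theta<1$. Hence $I(a,r)<(\sqrt a-\sqrt r)^2$ for $a\ne r$. It follows that $a_b>b$ and $\sqrt{r(b,d)}\ge\sqrt{a_b}+\sqrt d$. ∎

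*Proof of Corollary 4.2.* Let $t=F_0^{-1}(1-1/m)$. Since $1-F_0(t)\sim(t/2)^{\nu/2-1}e^{-t/2}/\Gamma(\nu/2)$,

$$t=2\log m+(\nu-2)\log\log m-2\log\Gamma(\nu/2)+o(1).$$

Put $z=\sqrt\Delta-\sqrt t$. Taking square roots here and in (4.1) gives $z/\sqrt t\to\kappa$ and

$$z=\sqrt{2\log s}-\frac{\log(4\pi\log s)+(\nu-1)\log(1+\kappa)+2\log c+o(1)}{2\sqrt{2\log s}}.$$

Let $\Phi$ be the standard normal distribution function. Mills' ratio yields $s\Phi(-z)\to c(1+\kappa)^{(\nu-1)/2}$.

Let $Q\sim\chi^2_{\nu-1}$, with $Q=0$ if $\nu=1$. Then

$$F_\Delta(t)=\mathbb E\big[\Phi(\sqrt{t-Q}-\sqrt\Delta)-\Phi(-\sqrt{t-Q}-\sqrt\Delta);\ Q<t\big].$$

The second term is at most $\Phi(-\sqrt\Delta)=o(\Phi(-z))$. The first term, divided by $\Phi(-z)$, is at most $1$ and tends to $e^{-\kappa Q/2}$. By dominated convergence,

$$F_\Delta(t)\sim(1+\kappa)^{-(\nu-1)/2}\,\Phi(-z),$$

so $sG_\Delta(1/m)\to c$.

Finally, (4.1) has the form $2r^{\rm P}\log p+(1+\kappa)(\nu-2-1/\kappa)\log\log p+O(1)$. By monotonicity, $\Delta=2r^{\rm P}\log p$ corresponds to $c=0$ if $\nu<2+1/\kappa$, and to $c=\infty$ if $\nu>2+1/\kappa$. ∎

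### B.7 Proof of Theorem 5.1

**Lemma B.3.** *Assume (5.2). Fix $a,\varepsilon>0$ and $0<f<h$, and let $B$ be a deterministic set of $p^{h+o(1)}$ indices. Suppose that $\mathbb P[x(i)\ge\nu+a\omega]\ge p^{-f}$ for all $i\in B$. Then, with probability tending to one, at least $|B|p^{-f}/2$ of these indices satisfy $x(i)>\nu+(a-\varepsilon)\omega$.*

*The same holds with the events $x(i)\le\nu+a\omega$ and $x(i)<\nu+(a+\varepsilon)\omega$.*

*Proof.* Let $t=\nu+a\omega$. Choose events $A_i\subseteq\{x(i)\ge t\}$, determined by $Z(i)$, of probability exactly $p^{-f}$. Put $N=\sum_{i\in B}\mathbf 1_{A_i}$.

For pairs whose cross-covariance has norm at most $\delta\in(0,1)$, (T4) gives $\mathbb P[A_i\cap A_j]\le p^{-2f+2f\delta}$. For the other pairs we use the bound $p^{-f}$ and (5.2). Thus

$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le p^{2f\delta}+p^{f-h+o(1)}.$$

Since $\delta$ is arbitrary, the Paley–Zygmund inequality gives $\mathbb P[N\ge\mathbb EN/2]\ge p^{-o(1)}$.

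Let $Y$ be the $\lceil\mathbb EN/2\rceil$-th largest of the values $\sqrt{x(i)}$, $i\in B$. Then $\mathbb P[Y\ge\sqrt t]\ge p^{-o(1)}$. Write $Z(i)=O_i\xi$, where $\xi$ is a standard normal vector and $O_iO_i^\top$ is the identity. Each $\sqrt{x(i)}$ is a 1-Lipschitz function of $\xi$, and hence so is $Y$.

By the concentration inequality in (T4), the median of $Y$ is at least $\sqrt t-o(\sqrt L)$. A second application gives $Y\ge\sqrt t-o_{\mathbb P}(\sqrt L)$. In every regime $\sqrt{tL}+L=O(\omega)$, so $Y^2\ge t-o_{\mathbb P}(\omega)$, as required. For the lower tail, use the $\lceil\mathbb EN/2\rceil$-th smallest value in the same way. ∎

*Proof of Theorem 5.1.* (i) Choose a finite $r\in(r^{\rm P},\underline r)$. Then $J(a_b,r)>d$, so $J(a,r)>d$ for some $a>a_b$. Put $t=\nu+a\omega$.

By Lemma B.1(i), the expected number of signals below $t$ is $o(sp^{-d})$. This is $o(1)$ if $d=1-\beta$, and $o(s)$ if $d=0$. Also, $y=1-F_0(t)\le p^{-b-\eta}$ for some $\eta>0$ and all large $p$.

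If $b=1$, then eventually $y\le\alpha/p$, so Bonferroni's procedure selects every observation above $t$. If $b=\beta$, then eventually $y\le\alpha s/(2p)$, and with probability tending to one at least $s/2$ observations exceed $t$. By (A.1), BH then selects all of them. The non-discovery term therefore vanishes in each problem. The false discovery term is at most $\alpha(1+\log p)\to0$.

(ii) Choose $r\in(\overline r,r^{\rm P})$. By continuity, there are $0<\varepsilon<a$ with $a+\varepsilon<a_b$, such that $r<a$ if $d=0$, and $J(a-\varepsilon,r)<d$ if $d=1-\beta$. Put $t=\nu+a\omega$.

Apply Lemma B.3 to $B=S^c$ at the level $a+\varepsilon$, with $I(a+\varepsilon,0)<f<b$. With probability tending to one, at least $p^{1-f}/3$ nulls exceed $t$. This number diverges, and if $b=\beta$ it is of larger order than $s$.

Now consider the signals. If $d=0$, Lemma B.1(i) and Markov's inequality show that all but $o_{\mathbb P}(s)$ of them lie below $t$. If $d=1-\beta$, apply the second half of Lemma B.3 to $B=S$ at the level $a-\varepsilon$, with $J(a-\varepsilon,r)<f<d$. With probability tending to one, some signal lies below $t$.

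A thresholding procedure selects either every observation above $t$ or no observation below $t$. In the first case its false discovery loss is $1-o_{\mathbb P}(1)$. In the second case its non-discovery loss is $1-o_{\mathbb P}(1)$. In particular, $\mathbb P[\widehat S\ne S]\to1$. Taking expectations completes the proof. ∎
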